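\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\tss}{\tau_{SS}^{(d)}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Constants for the Control Time of Large Single-Input Bilinear Quantum Systems with an Isotropic Control Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

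\begin{document}
\maketitle

\begin{abstract}
We study, as $d\to\infty$, the state-to-state control time of a $d$-level bilinear quantum system with one unbounded control and an isotropic random control operator. Earlier lower and upper bounds differ by a power of $d$. We attach to the drift spectrum an explicit scale $s_d$ and an effective rank. When the effective rank diverges, as it does in the Lyapunov and uniformly geometric regimes, the control time lies with high probability between $(\sqrt3\pi/2-o(1))/s_d$ and an absolute multiple of $1/s_d$. In this setting we give a necessary and sufficient spectral condition for the time to be equivalent to $\sqrt3\pi/(2s_d)$. The condition holds for all uniformly geometric spectra, for the logarithmic spectrum and for negative powers. It fails for positive powers, where the rescaled time concentrates around a deterministic sequence that we do not identify. When one eigenvalue dominates strongly, as for $\lambda_m=m!$, the rescaled time has an explicit non-degenerate limit law.
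\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{The control time in large dimension}

For each $d$, let $\lambda_1,\dots,\lambda_d$ be real numbers, not all equal and possibly depending on $d$, and let $A=\ii\diag(\lambda_1,\dots,\lambda_d)$. On the unit sphere of $\mathbb C^d$, consider
\begin{equation}\label{eq:system}
\dot\psi=(A+u(t)B)\psi ,
\end{equation}
where $u$ is real, piecewise continuous and subject to no amplitude bound. The control time $\tss$ is the supremum, over pairs of states, of the infimum of the times in which the first can be steered exactly to the second.

As in Chambrion and Mendico \cite{CM}, the control operator $B\in\mathfrak u(d)$ is random and isotropic. We use only that $B=PDP^\dagger$, where $P$ is Haar distributed on $U(d)$ and the entries of the diagonal matrix $D$ are almost surely rationally independent. We look for an equivalent of $\tss$ as $d\to\infty$, including its constant. Below, \emph{w.h.p.} means with probability tending to $1$, and $X_d\sim Y_d$ means that $X_d/Y_d\to1$ in probability.

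\subsection{Known bounds and the spectral scale}

Let $\bar\lambda_d$ and $v_d$ be the empirical mean and variance of the spectrum, and put
\[
\mu_m=\frac{\lambda_m-\bar\lambda_d}{\sqrt{dv_d}},\qquad Q_d=\max_m\mu_m^2,\qquad I_d=\sum_m\mu_m^4,
\]
so that $Q_d^2\le I_d\le Q_d$. Under the \emph{Lyapunov condition} $I_d\to0$, the main estimate of \cite{CM} states that, for large $d$ and with probability at least $1-\epsilon$,
\begin{equation}\label{eq:old}
\frac{2-\epsilon}{\sqrt{v_d}}\le\tss\le C_\epsilon\frac{d^{3/2}}{\sqrt{v_d}} .
\end{equation}
The same paper places $\tss$, up to constants, between $\sqrt d/|\lambda_d|$ and $d^2/|\lambda_d|$ for uniformly geometric spectra. When $\sum_{m<d}\lambda_m^2=O(\lambda_d^2/d)$, it places $\tss$ between $d/|\lambda_d|$ and $d^2/|\lambda_d|$.

The number $\sqrt{v_d}$ is the root mean square coupling of an eigenvector of $B$ to the others. The control time depends instead on the most weakly coupled eigenvectors, and the following scale measures their coupling.

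\begin{definition}[Spectral scale, effective rank and dispersion]\label{def:scale}
For large $d$, discard the $\lceil\sqrt d\rceil$ largest and the $\lceil\sqrt d\rceil$ smallest eigenvalues, and let $\gamma_d$ be the mean of the others. For $1\le m\le d$ put $\nu_m=\lambda_m-\gamma_d$, and let $\rho_d=\max_m|\nu_m|$. Let $\theta_d>0$ be the unique solution of
\begin{equation}\label{eq:theta}
\sum_{m=1}^d\Phi(\theta_d\nu_m^2)=\ln d,\qquad \Phi(x)=\ln(1+x)-\frac{x}{1+x}.
\end{equation}
The weights $q_m$, the effective rank $k_d$ and the scale $s_d$ are
\[
q_m=\frac{\theta_d\nu_m^2}{1+\theta_d\nu_m^2},\qquad k_d=\sum_mq_m,\qquad
s_d^2=\frac{k_d}{d\,\theta_d}=\frac1d\sum_m(1-q_m)\nu_m^2 .
\]
For $b\in\mathbb R^d$ write $\langle b\rangle=k_d^{-1}\sum_mq_mb_m$. The dispersion is
\[
\Delta_d=\frac{\langle\nu^2\rangle-\langle\nu\rangle^2}{\rho_d^2}\in[0,1].
\]
\end{definition}

\subsection{Main results}

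Set
\[
\tau_*=\frac{\sqrt3\,\pi}{2}=2.7206\ldots
\]

\begin{assumption}[Diverging effective rank]\label{ass:rank}
$k_d\to\infty$ as $d\to\infty$.
\end{assumption}

\begin{theorem}[Sharp speed limit and its equality case]\label{thm:main}
There is an absolute constant $K$ such that, under Assumption \ref{ass:rank}, for every $\epsilon>0$, w.h.p.
\[
\tau_*+\frac{\Delta_d}{2400}-\epsilon\ \le\ s_d\,\tss\ \le\ K .
\]
Moreover, under the same assumption, $\tss\sim\tau_*/s_d$ if and only if $\Delta_d\to0$.
\end{theorem}

Assumption \ref{ass:rank} covers the first two regimes of \cite{CM}.

\begin{theorem}[Lyapunov regime]\label{thm:lyap}
\leavevmode
\begin{enumerate}
\item If $I_d\to0$, then Assumption \ref{ass:rank} holds and, for every $\epsilon>0$, w.h.p.\ $\tss\ge(\tau_*-\epsilon)/\sqrt{v_d}$. The constant $\tau_*$ is the best possible in this class.
\item If $I_d\ln d\to0$, then $s_d\sim\sqrt{v_d}$, and there is a bounded deterministic sequence $\Gamma_d$ such that $\tss\sim\Gamma_d/\sqrt{v_d}$. It satisfies
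\[
\Gamma_d\to\tau_*\quad\Longleftrightarrow\quad I_d-\Big(\sum_m\mu_m^3\Big)^2=o(Q_d).
\]
\end{enumerate}
\end{theorem}

\begin{assumption}[Uniformly geometric class, \cite{CM}]\label{ass:geo}
The eigenvalues are the first $d$ terms of a fixed sequence of non-decreasing modulus, and there are $1<a\le b$ such that $a\le|\lambda_{m+1}/\lambda_m|\le b$ for all large $m$.
\end{assumption}

\begin{theorem}[Uniformly geometric regime]\label{thm:geo}
Under Assumption \ref{ass:geo}, $k_d\to\infty$ and $\tss\sim\tau_*/s_d$. For $\lambda_m=b^m$ with $b>1$, this reads
\[
\tss\sim\frac\pi2\sqrt{\frac{3e}{b}}\,\Big(\frac{\ln b}{\ln d}\Big)^{1/4}e^{\sqrt{\ln b\,\ln d}}\;\frac{\sqrt d}{b^d}.
\]
\end{theorem}

If one eigenvalue is much larger than the others, the control time remains random at first order. The next assumption replaces $O$ by $o$ in the quantitative dominance condition of \cite{CM}. It holds for $\lambda_m=m!$ and for $\lambda_m=e^{m^2}$.

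\begin{assumption}[Strong spectral dominance]\label{ass:dom}
$\sum_{m<d}\lambda_m^2=o(\lambda_d^2/d)$.
\end{assumption}

For $0<c_1\le c_2$, put
\[
\Theta(c_1,c_2)=\frac{\arccos(c_1/c_2)}{c_1}+\frac{\arccos(-c_1^2/c_2^2)}{\sqrt{c_1^2+c_2^2}} .
\]

\begin{theorem}[Limit law under strong dominance]\label{thm:dom}
Under Assumption \ref{ass:dom},
\[
\frac{|\lambda_d|}{d}\,\tss\xrightarrow{\ \mathcal L\ }\Theta\big(\sqrt{E_1},\sqrt{E_1+E_2}\big),
\]
where $E_1,E_2$ are independent exponential variables of mean $1$.
\end{theorem}

\subsection{Illustrative example: power and logarithmic spectra}\label{sec:example}

Let $\lambda_m=m^a$ or $\lambda_m=\ln m$. The spectral computations behind the following statements are in Section \ref{sec:power}.

\paragraph{Positive powers ($a>0$).} Here
\[
\tss\sim\Gamma_d\,\frac{(a+1)\sqrt{2a+1}}{a}\;d^{-a},\qquad \tau_*<\liminf\Gamma_d\le\limsup\Gamma_d\le K .
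\]
In particular the control time tends to $0$ for every $a>0$, whereas \eqref{eq:old} gives this for $a>3/2$.

\paragraph{Logarithmic spectrum.} For $\lambda_m=\ln m$ no rescaling is needed: $\tss\to\sqrt3\pi/2$ in probability.

\paragraph{Slow decay ($-1/2\le a<0$).} Here $\tss\sim\tau_*/\sqrt{v_d}$.

\paragraph{Fast decay ($a=-b$ with $b>1/2$).} These spectra belong to none of the three regimes of \cite{CM}. Theorem \ref{thm:main} gives
\begin{equation}\label{eq:decay}
\tss\sim\tau_*\Big(\frac{2b}{\pi}\sin\frac{\pi}{2b}\Big)^{b}\Big(\frac{\ln d}{2b-1}\Big)^{b-1/2}\sqrt d .
\end{equation}
For the hydrogen-like exponent $b=2$, the right-hand side is $\frac{4}{3\pi}\sqrt d\,(\ln d)^{3/2}$.

\subsection{Contribution and position with respect to the literature}

The upper bound in \eqref{eq:old} comes from routing the population along a spanning tree, one edge at a time \cite{Ch}; see \cite{LABR} for related bounds on unitary synthesis. For $a=3/2$, the letter \cite{CM2} conjectures a logarithmic gain in the weight of the optimal tree, and proves it for a model with independent couplings. Theorem \ref{thm:lyap} settles the question about $\tss$ left open there, though not the conjectures about the tree itself.

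Our transfer uses all the edges at once. The population leaves the initial state, passes through a reservoir spread over most of the vertices, and enters the target. This reduces the problem to a three-level system. The times $\tau_*$ and $\Theta$ are the known optimal times of two such systems, due to Boscain, Charlot, Gauthier, Gu\'erin and Jauslin \cite{BCGGJ} and to Boscain, Chambrion and Charlot \cite{BCC}. Our contribution is to show when this reduction loses nothing, uniformly over all pairs of states. The shape of the reservoir is supplied by Ball's complex plank theorem \cite{Ball}.

Several other ingredients are borrowed. Treating the control directions as free and convexifying the drift goes back to \cite{KBG,AC}. The equality of the exact and approximate control times, and lower bounds through diagonal observables, can be found in \cite{Ch}. The probabilistic tools are classical: the net argument of the Dvoretzky--Milman theorem \cite{MS}, decoupling by a random partition, Khintchine's inequality, Cram\'er's exponential tilting, Anderson's inequality \cite{And} and concentration on $U(d)$ \cite{Me}.

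\begin{remark}\em
Proposition 1 of \cite{CM} quotes the bound $\tss\ge2/\sqrt{C_j}$, where $C_j$ is the capacity of a star cut. For $d=2$ this contradicts the tree bound stated with it. The valid general constant is $\pi/2$, which follows from $\big|\frac{d}{dt}|\psi_j|\big|\le\sqrt{C_j}\,(1-|\psi_j|^2)^{1/2}$. We do not use that proposition. Theorem \ref{thm:lyap} shows that the lower bound in \eqref{eq:old} is nevertheless true.
\end{remark}

\subsubsection{Content of the paper}

Section \ref{sec:prelim} reduces the problem to the motion of populations and collects the properties of the Haar measure that we need. Section \ref{sec:transport} constructs the transfers. Section \ref{sec:weak} describes the most weakly coupled vertices. Section \ref{sec:time} proves the four theorems, and Section \ref{sec:end} lists what remains open.

\section{Mathematical Framework and Preliminaries}\label{sec:prelim}

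We take $d$ large and drop it from $\gamma,\rho,\theta,k,s,\Delta$. Products, moduli, square roots and inequalities of vectors are taken coordinatewise, and a real vector is identified with the corresponding diagonal matrix. We write $\|\cdot\|$ for the Euclidean and operator norms, $\langle y,z\rangle=\sum\bar y_jz_j$, and $\one_X$ for the indicator vector of a set $X$ of indices, which we call \emph{vertices}.

Let $\sigma^2=\frac1d\sum\nu_m^2$. With $n=\lceil\sqrt d\rceil$, the Cauchy--Schwarz inequality applied to the discarded eigenvalues gives
\begin{equation}\label{eq:centre}
|\gamma-\bar\lambda_d|\le\frac{\sqrt{2n\,dv_d}}{d-2n}=o(\sqrt{v_d}).
\end{equation}
Consequently $\sigma^2\sim v_d$, $\rho^2\sim dv_dQ_d$ and $\sum\nu_m^4\sim(dv_d)^2I_d$. Also $s\le\sigma\le\rho$.

Let $\hat H=P^\dagger\diag(\nu)P$, and let $H$ be $\hat H$ with its diagonal set to zero. In the eigenbasis of $B$, and up to a global phase, \eqref{eq:system} reads
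\begin{equation}\label{eq:system2}
\dot\psi=(\ii\hat H+uD)\psi .
\end{equation}
Define
\[
c=\min_j\|He_j\|,\qquad N(y)=\max\{\|Hy'\|:\ |y'|\le|y|\}.
\]
Thus $c^2$ is the smallest capacity of a star cut, and $c\le\sigma$. The function $N$ is a seminorm, non-decreasing in $|y|$, and
\begin{equation}\label{eq:N}
c\|y\|\le N(y)\le2\rho\|y\| .
\end{equation}
The first inequality follows by giving the coordinates of $y$ random signs, and the second from $\|H\|\le2\rho$.

\subsection{Reduction to populations}

A \emph{protocol} is a finite product of diagonal unitary matrices and free evolutions $e^{\ii t\hat H}$ with $t\ge0$. Its duration is the sum of the times $t$. For probability vectors $p,p'$, let $\TT(p,p')$ be the infimum of the $T$ such that protocols of duration at most $T$ bring $\sqrt p$ arbitrarily close to $\sqrt{p'}$. Protocols are isometries, so $\TT$ satisfies the triangle inequality and is lower semicontinuous in $(P,p,p')$. In particular, it is enough to prove upper bounds for vectors with positive coordinates.

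\begin{lemma}\label{lem:reduction}
Almost surely, $\tss=\sup_{p,p'}\TT(p,p')$.
\end{lemma}

\begin{proof}
This is standard; compare \cite[Lemmas 8 and 9]{Ch}. By the Lie--Trotter formula, each propagator of \eqref{eq:system2} is a limit of protocols of the same duration. Hence $\sup\TT\le\tss$.

Conversely, by Kronecker's theorem the matrices $e^{tD}$ are dense among the diagonal unitary matrices, and each is a limit of propagators of arbitrarily short pulses. So if $T>\sup\TT$, the states reachable from any given state in time at most $T$ are dense. Each $H_{jl}$ with $j\ne l$ is a non-zero real-analytic function of $P$, hence almost surely non-zero. The differences of the entries of $D$ are distinct, so iterated brackets with $D$ isolate each edge, and the Lie algebra of the system contains $\mathfrak{su}(d)$. By Krener's theorem \cite[Chapter 8]{AS}, the set of states from which a given target is reached in time at most $\epsilon$ has non-empty interior. Therefore $\tss\le T+\epsilon$.
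\end{proof}

For $f\in\mathbb R^d$ and $p\in\mathbb R_+^d$, define the flux and the maximal flux by
\[
\JJ_f(\phi)=\re\langle f\phi,\ii H\phi\rangle=\re\langle f\phi,\ii\hat H\phi\rangle,\qquad
h(p,f)=\max\{\JJ_f(\phi):\ |\phi|^2\le p\}.
\]
Along \eqref{eq:system2} we have $\frac{d}{dt}\langle\psi,f\psi\rangle=2\JJ_f(\psi)$, whatever the control. The function $h$ is non-negative, and it is non-decreasing and homogeneous of degree one in $p$. Adding a constant to $f$ changes neither $\JJ_f$ nor $h$.

\begin{lemma}[Following a path]\label{lem:path}
Let $p(t)$, $t_0\le t\le t_1$, be a $C^1$ path of probability vectors with positive coordinates, and let $\ell\ge0$ be continuous. Suppose that
\[
|\langle f,\dot p(t)\rangle|\le2\ell(t)\,h(p(t),f)\qquad\text{for all $t$ and all }f\in\mathbb R^d .
\]
Then $\TT(p(t_0),p(t_1))$ and $\TT(p(t_1),p(t_0))$ are at most $\int_{t_0}^{t_1}\ell$.
\end{lemma}

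\begin{proof}
For a vector $z$ with unimodular coordinates, let $X_z(p)$ be the initial velocity of $|\psi|^2$ under the free evolution issued from $z\sqrt p$. These vector fields are smooth on the open simplex, locally uniformly in $z$, and $\langle f,X_z(p)\rangle=2\JJ_f(z\sqrt p)$.

If $|\phi|^2\le p$, choose independent unimodular variables $z_j$ with means $\phi_j/\sqrt{p_j}$. Since $H$ has zero diagonal, $\mathbb E\JJ_f(z\sqrt p)=\JJ_f(\phi)$. Hence $2h(p,f)=\max_z\langle f,X_z(p)\rangle$. By separation, $\dot p(t)$ is $\ell(t)$ times a convex combination of finitely many vectors $X_z(p(t))$.

On a step $[t,t+\eta]$, use these phase vectors one after the other: reset the phases of the current state to $z$, then evolve freely for the corresponding fraction of the time $\ell(t)\eta$. The distance $\varepsilon_n$ from the populations to the path after $n$ steps satisfies $\varepsilon_{n+1}\le(1+O(\eta))\varepsilon_n+o(\eta)$, uniformly in $n$, for fixed $H$ and a fixed path. Letting $\eta\to0$ proves the first bound. The hypothesis is invariant under time reversal, which gives the second.
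\end{proof}

\subsection{Two three-level problems and the plank theorem}

\begin{lemma}[\cite{BCGGJ,BCC}]\label{lem:three}
Let $x=(x_1,x_2)$ be a Lipschitz curve on $[0,T]$ in $\{x\ge0,\ \|x\|\le1\}$, going from $(1,0)$ to $(0,1)$. Put $r=(1-\|x\|^2)^{1/2}$.
\begin{enumerate}
\item If $\|\dot x\|\le r$, then $T\ge\tau_*$.
\item If $|\dot x_1|\le c_1r$ and $|\dot x_2|\le c_2r$, where $0<c_1\le c_2$, then $T\ge\Theta(c_1,c_2)$. Equality holds for a curve along which $(x_1,x_2,r)$ performs two uniform rotations, of angles $\arccos(c_1/c_2)$ and $\arccos(-c_1^2/c_2^2)$.
\end{enumerate}
If $o(1)$ is added to the right-hand sides of the constraints, the lower bounds persist up to $o(1)$, locally uniformly in $(c_1,c_2)$.
\end{lemma}

\begin{proof}
(1) Use polar coordinates $(\varrho,\varphi)$, and let $b=\min\varrho<1$. If $b=0$, then $T\ge\pi$. Otherwise put $\ell=b/\sqrt{1-b^2}$. Where $r>0$, the Cauchy--Schwarz inequality gives
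\[
1\ge\ell|\dot\varphi|+\Big(\frac1{1-\varrho^2}-\frac{\ell^2}{\varrho^2}\Big)^{1/2}|\dot\varrho| ,
\]
and where $r=0$ the velocity vanishes. Integrating,
\[
T\ge\frac{\pi\ell}2+\sqrt{1+\ell^2}\int_{b^2}^1\sqrt{\frac{t-b^2}{1-t}}\,\frac{dt}{t}=\pi\Big(\sqrt{1+\ell^2}-\frac\ell2\Big)\ge\tau_* .
\]

(2) The function $r$ is Lipschitz, and $(x_1,r,x_2)$ solves
\[
\dot x_1=-c_1u_1r,\qquad \dot r=c_1u_1x_1-c_2u_2x_2,\qquad \dot x_2=c_2u_2r
\]
with measurable $|u_1|,|u_2|\le1$, taken to be zero where $r=0$. The minimal time from $(1,0,0)$ to $(0,0,1)$ for this system, and the minimizer, are those stated; see \cite[Section 3.1]{BCC} with $\alpha=c_2/c_1$.

The last assertion follows from the Arzel\`a--Ascoli theorem, since the constraints pass to uniform limits.
\end{proof}

Equality in (1) is attained by the astroid
\begin{equation}\label{eq:astroid}
(x_1,x_2,r)=(\cos^3\varphi,\ \sin^3\varphi,\ \sqrt3\sin\varphi\cos\varphi),\qquad0\le\varphi\le\pi/2,
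\end{equation}
for which $dx/d\varphi=\sqrt3\,r\,(-\cos\varphi,\sin\varphi)$. As curves on the sphere, both minimizers have length less than $5$.

\begin{theorem}[Ball \cite{Ball}]\label{thm:ball}
Let $y_1,\dots,y_d$ be unit vectors in a complex Hilbert space, and let $t_j\ge0$ satisfy $\sum t_j^2=1$. There is a unit vector $z$ such that $|\langle y_j,z\rangle|\ge t_j$ for every $j$.
\end{theorem}

\subsection{Spectrum-independent properties of the interaction matrix}

The trimmed mean $\gamma$ was chosen to make the diagonal of $\hat H$ negligible in every column.

\begin{lemma}\label{lem:diag}
$\max_j|\hat H_{jj}|/\|\hat He_j\|\to0$ in probability.
\end{lemma}

\begin{proof}
We have $\hat H_{jj}=\sum_m\nu_m|P_{mj}|^2$ and $\|\hat He_j\|^2=\sum_m\nu_m^2|P_{mj}|^2$. For fixed $j$, the weights $|P_{mj}|^2$ have the law of independent exponential variables divided by their sum. Let $n=\lceil\sqrt d\rceil$, and let $\rho_0$ be the largest $|\nu_m|$ among the indices kept in Definition \ref{def:scale}. The kept $\nu_m$ sum to zero. By Bernstein's inequality and a union bound, w.h.p.\ the following holds in every column. Each of the two discarded groups has total weight in $[n/(2d),2n/d]$, and the kept indices contribute at most $\rho_0\ln d/\sqrt d$ to $|\hat H_{jj}|$.

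One discarded group has all $|\nu_m|\ge\rho_0$, so $\|\hat He_j\|^2\ge\rho_0^2n/(2d)$. Applying the Cauchy--Schwarz inequality to the discarded indices, we get
\[
|\hat H_{jj}|\le\big(\sqrt{4n/d}+\sqrt{2/n}\,\ln d\big)\|\hat He_j\|.\qedhere
\]
\end{proof}

We use the Dvoretzky--Milman argument \cite{MS} in the following form. Suppose that to each set $S$ of at most $\beta d$ vertices are attached a deterministic $1$-Lipschitz function $F_S$ on the unit sphere of a complex space of dimension at least $d/2$, and a random subspace $E_S$ of that space, of dimension at most $|S|$ and with unitarily invariant law. Given $\eta\in(0,1)$, if $\beta$ is small enough in terms of $\eta$, then w.h.p.
\begin{equation}\label{eq:dvo}
\Big|F_S(g)-\int F_S\Big|\le\eta\qquad\text{for all $S$ and all unit vectors }g\in E_S .
\end{equation}
Indeed, L\'evy's inequality on an $\eta/2$-net of the unit sphere of each $E_S$ bounds the probability of failure by $C(e/\beta)^{\beta d}(5/\eta)^{2\beta d}e^{-\eta^2d/C}$, with $C$ absolute.

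\begin{lemma}[Spreading]\label{lem:spread}
For $\vartheta\in(0,1/2]$ put $\kappa(\vartheta)=\vartheta^{3/2}/20$. There is $\beta(\vartheta)\in(0,\vartheta/2]$, independent of the spectrum, such that w.h.p.\ the following holds for all $y\in\mathbb C^d$ and all sets $X$.
\begin{enumerate}
\item[(a)] If $X$ and the support of $y$ have at most $\beta(\vartheta)d$ elements, then $\|\one_XHy\|\le\vartheta N(y)$.
\item[(b)] If the support of $y$ has at most $\beta(\vartheta)d$ elements and $|X|\ge\vartheta d$, then some $y'$ with $|y'|\le|y|$ satisfies $\|\one_XHy'\|_1\ge\kappa(\vartheta)\sqrt d\,N(y)$.
\item[(c)] If at least $\vartheta d$ coordinates of $y$ have modulus at least $t$, then $N(y)\ge\kappa(\vartheta)\rho\sqrt d\,t$.
\item[(d)] There is a set $R_0$ of at least $15d/16$ vertices such that $N(\one_Y)\ge\rho|Y|/(8\sqrt d)$ for all $Y\subset R_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
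Take $E_S=\one_{S^c}H\,\mathbb C^S=\one_{S^c}\hat H\,\mathbb C^S$. Its law is invariant under the unitary group of $\mathbb C^{S^c}$.

(a) The function $g\mapsto\max_{|X|\le\beta d}\|\one_Xg\|$ is at most $(\beta d)^{1/4}\|g\|_4$, so its mean is at most $(4\beta)^{1/4}$. For small $\beta$, \eqref{eq:dvo} gives $\|\one_Xg\|\le\vartheta\|g\|/4$ for all $g\in E_S$ and $|S|,|X|\le\beta d$. If $Z$ is a uniformly random set of vertices, then $H=4\,\mathbb E_Z[\one_{Z^c}H\one_Z]$, because $H$ has zero diagonal. Taking for $S$ the support of $\one_Zy$, we obtain $\|\one_X\one_{Z^c}H\one_Zy\|\le\vartheta N(y)/4$. Now average over $Z$.

(b) For a uniform unit vector $g\in\mathbb C^n$, the proportion of coordinates with $n|g_j|^2<t$ tends in probability to $1-e^{-t}<t$. With $t=\vartheta/8$, this shows that the $1$-Lipschitz function
\[
g\mapsto\min\{\|\one_Xg\|_1/\sqrt d:\ X\subset S^c,\ |X|\ge\vartheta d/2\}
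\]
has mean at least $\vartheta^{3/2}/8$. By \eqref{eq:dvo}, it is at least $2\kappa(\vartheta)$ on the unit sphere of every $E_S$. Let $S$ be the support of $y$, and choose $y'$ with $\|Hy'\|=N(y)$. By (a), $\|\one_{S^c}Hy'\|\ge N(y)/2$. Since $|X\setminus S|\ge\vartheta d/2$, the claim follows.

(c), (d) Let $\vv=P^\dagger e_m$, where $|\nu_m|=\rho$. This is a uniform unit vector, and $(H\vv)_j=(\nu_m-\hat H_{jj})\vv_j$. By Lemma \ref{lem:diag}, w.h.p.
\[
N(y)\ge\max_{|y'|\le|y|}|\langle H\vv,y'\rangle|\ge\frac\rho2\sum_j|\vv_j||y_j| .
\]
W.h.p.\ fewer than $\vartheta d/2$ coordinates satisfy $d|\vv_j|^2<\vartheta/2$, which gives (c). For (d), take $R_0=\{j:d|\vv_j|^2\ge1/16\}$.
\end{proof}

Let $y^{\flat}$ be obtained from $y$ by setting to zero its $\lceil\vartheta d\rceil$ coordinates of largest modulus. Part (c) gives
\begin{equation}\label{eq:flat}
\|y^\flat\|\le\frac{N(y)}{\kappa(\vartheta)\rho}.
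\end{equation}
When $\sigma=o(\rho)$, part (a) extends to vectors of arbitrary support.

\begin{lemma}\label{lem:fast}
Assume $\sigma=o(\rho)$. For every $\eta\in(0,1)$ there is $\beta>0$ such that w.h.p., for all $y\in\mathbb C^d$ and all $|X|\le\beta d$,
\[
\|\one_XHy\|\le\eta N(y)\qquad\text{and}\qquad c\|y\|_1\le\eta\sqrt d\,N(y).
\]
\end{lemma}

\begin{proof}
Define $y^\flat$ with $\vartheta=\beta(\eta/2)/2$. For small $\beta$, Lemma \ref{lem:spread}(a) gives $\|\one_XH(y-y^\flat)\|\le\eta N(y)/2$. Apply \eqref{eq:dvo} to the subspaces $P\mathbb C^X$ and to the function $g\mapsto\|\nu g\|/\rho$, whose mean is at most $\sigma/\rho=o(1)$. Together with Lemma \ref{lem:diag}, this gives $\|\one_XH\|=\|H\one_X\|\le\eta\kappa(\vartheta)\rho/2$ for small $\beta$. The first inequality now follows from \eqref{eq:flat}.

For any fixed $\vartheta$, \eqref{eq:N} and \eqref{eq:flat} give
\[
\frac{c\|y\|_1}{\sqrt d}\le c\sqrt{2\vartheta}\,\|y\|+c\|y^\flat\|\le\Big(\sqrt{2\vartheta}+\frac{\sigma}{\kappa(\vartheta)\rho}\Big)N(y).
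\]
Taking $\vartheta$ small proves the second inequality.
\end{proof}

\section{Transport of Populations}\label{sec:transport}

In Lemma \ref{lem:path} we may add a constant to $f$. Throughout this section we therefore assume that \emph{$0$ is a median of $f$}: at least $d/2$ of its coordinates are non-negative, and at least $d/2$ are non-positive.

Put $\alpha=\frac14\min\{\beta(1/2),1/10\}$. We say that $p\ge0$ \emph{has floor} $\delta\in(0,1]$ if $p\ge\delta^2\one_R/d$ for some set $R$ with $|R^c|\le\alpha d$. Sections \ref{sec:rough} and \ref{sec:floor} give estimates with unspecified constants, valid for every spectrum. They will absorb the error terms of the sharp construction in Section \ref{sec:reservoir}.

\subsection{A lower bound on the maximal flux}\label{sec:rough}

\begin{proposition}\label{prop:rough}
There is an absolute constant $K_0\ge1$ such that w.h.p.
\[
N(f\sqrt p)\le K_0\,\delta^{-4}\,h(p,f)
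\]
for all $f$, all $\delta\in(0,1]$ and all $p$ of total mass at most $1$ with floor $\delta$.
\end{proposition}

\begin{proof}
Let $S_1\subset S_2$ consist of the $\lceil\alpha d\rceil$ and the $2\lceil\alpha d\rceil$ vertices of $R$ where $|f|$ is largest. Put $\ell_1=\min_{S_1}|f|$ and $\ell_2=\min_{S_2}|f|$.

\emph{Step 1: the large values of $f$.} Let $S=S_2\cup R^c$, so that $|S|\le4\alpha d$. Let $y=f\sqrt p\,\one_S$ and $\kappa_0=\kappa(1/2)$. By Lemma \ref{lem:spread}(b), there is $\phi_1$ with $|\phi_1|\le\sqrt p\,\one_S$ and $\|\one_{S^c}H(f\phi_1)\|_1\ge\kappa_0\sqrt d\,N(y)$. Choose $\phi_2$ of modulus $\delta\one_{S^c}/\sqrt d$, with phases such that $\re\langle f\phi_1,\ii H\phi_2\rangle\ge\kappa_0\delta N(y)$. Since $\|f\phi_2\|\le\ell_2$, for $0\le t\le1$ we have
\[
h(p,f)\ge\JJ_f(t\phi_1+\phi_2)\ge(t\kappa_0\delta-t^2)N(y)-2\rho\ell_2 .
\]
Take $t=\kappa_0\delta/2$, and note that $N(f\sqrt p\,\one_{S^c})\le2\rho\ell_2$. We obtain, with $K'\ge1$ absolute,
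\begin{equation}\label{eq:step1}
N(f\sqrt p)\le K'\delta^{-2}\big(h(p,f)+\rho\ell_2\big).
\end{equation}

\emph{Step 2: the remaining term.} Put $h_0=h(\one_R/d,f)\le\delta^{-2}h(p,f)$. It suffices to bound $\rho\ell_2$ by an absolute multiple of $h_0$. Lemma \ref{lem:spread}(c) and \eqref{eq:step1}, applied to $\one_R/d$, give $\kappa(\alpha)\rho\ell_1\le K'(h_0+\rho\ell_2)$. Let $L=2K'/\kappa(\alpha)$. If $\ell_1\ge L\ell_2$, then $\rho\ell_2\le h_0$ and we are done.

Otherwise, rescale $f$ so that $\ell_2=1$ and $\ell_1<L$. There is a set $X\subset S_2\setminus S_1$ of at least $\alpha d/2$ vertices on which $f$ has constant sign and $1\le|f|\le L$. At least $d/2-d/10-d/16\ge d/4$ vertices of $R_0\setminus S$ carry a value of $f$ that is zero or of the opposite sign, and of modulus at most $1$. Let $M$ be a large integer. By the pigeonhole principle, $f$ varies by at most $1/M$ on a set $Y$ of $\lceil d/(4M)\rceil$ of these vertices. Subtract from $f$ one of its values on $Y$, which leaves $h_0$ unchanged. Then
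\[
1\le|f|\le2L\ \text{ on }X,\qquad|f|\le1/M\ \text{ on }Y .
\]
Let $\vartheta$ be small, and take $1/M\le\min\{\beta(\alpha/2),\beta(\vartheta)\}$. By Lemma \ref{lem:spread}(d) and (b), there are $|\phi_2|\le\one_Y/\sqrt d$ and $|\phi_1|=\one_X/\sqrt d$ such that
\[
\re\langle f\phi_1,\ii H\phi_2\rangle\ge\kappa_1\rho/M,\qquad\kappa_1=\kappa(\alpha/2)/32 .
\]
We have $\|\phi_1\|\le1$ and $\|\phi_2\|\le M^{-1/2}$. Hence $|\JJ_f(\phi_1)|\le4L\rho$ and $|\langle f\phi_2,H\phi_1\rangle|\le2\rho M^{-3/2}$. By Lemma \ref{lem:spread}(a),
\[
|\JJ_f(\phi_2)|\le M^{-3/2}\|\one_YH\phi_2\|\le2\vartheta\rho M^{-2}.
\]
Therefore, for $0\le t\le1$,
\[
h_0\ge\JJ_f\Big(\frac tM\phi_1+\phi_2\Big)\ge\frac{\rho}{M^2}\big(\kappa_1t-4Lt^2-2tM^{-1/2}-2\vartheta\big).
\]
Choose $t=\kappa_1/(8L)$, then $\vartheta=\kappa_1t/16$, and finally $M$ so large that also $M^{-1/2}\le\kappa_1/16$. The bracket is then at least $\kappa_1t/4$, and all these constants are absolute.
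\end{proof}

\subsection{Creating a floor}\label{sec:floor}

\begin{proposition}\label{prop:floor}
There is an absolute constant $K_1$ such that the following holds w.h.p. For any two probability vectors $p,p'$ with positive coordinates, there is a set $R$ with $|R^c|\le\alpha d$ such that $p^\delta=(1-\delta^2)p+\delta^2\one_R/|R|$ satisfies
\[
\TT(p,p^\delta),\ \TT(p^\delta,p)\le K_1\delta/c\qquad(0<\delta\le1/2),
\]
and the same holds for $p'$ with the same $R$.
\end{proposition}

\begin{proof}
Let $\kappa=\kappa(\alpha/4)$, and write $l\sim j$ if $|H_{lj}|\ge\kappa c/\sqrt d$. By Lemma \ref{lem:spread}(b) with $y=e_j$, for each $j$ fewer than $\alpha d/4$ vertices $l$ fail to satisfy $l\sim j$. Let $R$ be the set of $l$ such that $\{j:l\sim j\}$ has mass at least $1/2$ for both $p$ and $p'$. Markov's inequality gives $|R^c|\le\alpha d$.

We apply Lemma \ref{lem:path} to $t\mapsto p^t$ on $[0,\delta]$. Given $f$, put
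\[
\Sigma=\frac1d\sum_{l\in R}\ \sum_{j:\,l\sim j}|f_l-f_j|\,p_j .
\]
Since $0$ is a median, for each $j$ at least $d/4$ vertices $l\in R$ satisfy $l\sim j$ and $|f_l-f_j|\ge|f_j|$. Hence $\sum_j|f_j|p_j\le4\Sigma$. For $l\in R$ it follows that $|f_l|/2\le\sum_{j:\,l\sim j}|f_l-f_j|p_j+4\Sigma$, so the mean of $|f|$ on $R$ is at most $12\Sigma$. Thus
\begin{equation}\label{eq:floor1}
|\langle f,\partial_tp^t\rangle|\le32\,t\,\Sigma .
\end{equation}

Let $\phi_1=\frac12z\sqrt p$, where the $z_j$ are independent uniform phases, and let $|\phi_2|=t\one_R/(2\sqrt d)$. Then $|\phi_1+\phi_2|^2\le p^t$ and
\[
\JJ_f(\phi_1+\phi_2)=\JJ_f(\phi_1)+\JJ_f(\phi_2)+\re\langle\phi_2,\ii[f,H]\phi_1\rangle .
\]
The first term has mean zero. By Proposition \ref{prop:rough} with floor $1$,
\[
|\JJ_f(\phi_2)|\le t^2N(f\one_R/\sqrt d)\le K_0t^2h(\one_R/d,f)\le K_0h(p^t,f).
\]
Choose the phases of $\phi_2$, as functions of $z$, to maximize the third term. A linear combination $Z$ of the $z_j$ satisfies $\mathbb E|Z|^4\le2(\mathbb E|Z|^2)^2$, hence $\mathbb E|Z|\ge(\mathbb E|Z|^2/2)^{1/2}$ by H\"older's inequality. Taking expectations and using Jensen's inequality,
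\[
(1+K_0)h(p^t,f)\ge\frac{t}{4\sqrt{2d}}\sum_{l\in R}\Big(\sum_j(f_l-f_j)^2|H_{lj}|^2p_j\Big)^{1/2}\ge\frac{\kappa c}{4\sqrt2}\,t\,\Sigma .
\]
With \eqref{eq:floor1}, this is the hypothesis of Lemma \ref{lem:path} for $\ell=K_1/c$.
\end{proof}

\begin{corollary}\label{cor:holder}
There is an absolute constant $K_2$ such that w.h.p., for all probability vectors $p,p'$,
\[
\TT(p,p')\le\frac{K_2}{c}\,\big\|\sqrt p-\sqrt{p'}\big\|^{1/5}.
\]
\end{corollary}

\begin{proof}
We may assume that $p\ne p'$ have positive coordinates. Let $\eta=\|\sqrt p-\sqrt{p'}\|$, and let $y(t)$ be the unit-speed great circle arc from $\sqrt p$ to $\sqrt{p'}$. Its length is at most $2\eta$. Along $p(t)=(1-\delta^2)y(t)^2+\delta^2\one_R/|R|$, \eqref{eq:N} and Proposition \ref{prop:rough} give
\[
|\langle f,\dot p(t)\rangle|\le2\big\|f\sqrt{p(t)}\big\|\le2K_0\delta^{-4}h(p(t),f)/c .
\]
Hence $c\,\TT(p,p')\le2K_1\delta+2K_0\delta^{-4}\eta$. Take $\delta=\eta^{1/5}/3$.
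\end{proof}

\subsection{Transfer through a reservoir}\label{sec:reservoir}

Call $w\in\mathbb C^d$ \emph{$\zeta$-stationary} if $\|w\|\le1$ and $\|Hw-gw\|\le\zeta\rho$ for some real vector $g$. The populations of such a vector move slowly under the free evolution, which makes it suitable as a reservoir.

\begin{definition}[Transfer scheme]\label{def:scheme}
Let $a,b\ge0$ be unit vectors with disjoint supports. An $(n,\zeta)$-scheme of duration $T$ for $(a,b)$ consists of a curve $(x_1,x_2,r)$ and a subdivision of $[0,T]$ into at most $n$ intervals. The curve lies in the non-negative octant of the unit sphere, goes from $(1,0,0)$ to $(0,1,0)$, and has length at most $5$. On each interval it is $C^1$, and there is a $\zeta$-stationary vector $w$, depending on the interval, such that
\begin{equation}\label{eq:scheme}
|\dot x_1|\,a+|\dot x_2|\,b\le r\,|Hw| .
\end{equation}
\end{definition}

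\begin{proposition}\label{prop:reservoir}
Assume $\sigma=o(\rho)$. For every $\epsilon\in(0,1)$ there is $\zeta>0$ such that, for each fixed $n$, the following holds w.h.p. If every pair $(a,b)$ has an $(n,\zeta)$-scheme of duration at most $T$, then
\[
\tss\le(1+\epsilon)T+\epsilon/c .
\]
\end{proposition}

\begin{proof}
\emph{Constants.} Fix $\delta\le1/2$ with $2K_1\delta\le\epsilon/2$. Put $K_\delta=K_0\delta^{-4}$ and $\eta=\epsilon/(3K_\delta)$. Choose $\beta\le1/2$ such that the first inequality of Lemma \ref{lem:fast} holds for this $\eta$ and all $|X|\le5\beta d$. Put $\zeta=\eta\kappa(\beta)$.

\emph{The path.} Let $p\neq p'$ have positive coordinates. By Proposition \ref{prop:floor}, at a cost $\epsilon/(2c)$ we may replace them by $p^\delta$ and $(p')^\delta$. The coordinatewise minimum $\underline p$ of these two vectors is positive and has floor $\delta$. Write them as $\underline p+\varrho^2a^2$ and $\underline p+\varrho^2b^2$, with $0<\varrho\le1$ and $(a,b)$ as in Definition \ref{def:scheme}, and take a scheme for $(a,b)$.

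For each of its vectors $w$, let $S_w=\{j:|w_j|^2>1/(\beta d)\}$. Let $\chi_w$ be the probability vector obtained by adding a constant to $|w|^2\one_{S_w^c}$. Then $|S_w|\le\beta d$ and $\chi_w\le2/(\beta d)$. On the interval attached to $w$, we follow
\[
p(t)=\underline p+\varrho^2\big(y^2+r^2\chi_w\big),\qquad y=x_1a+x_2b .
\]
Fix $t$ and $f$, and write $\xi=f\sqrt{p(t)}$ and $h=h(p(t),f)$. By Proposition \ref{prop:rough}, $N(\xi)\le K_\delta h$. Let $S=\{j:a_j^2+b_j^2>1/(\beta d)\}$, so that $|S|\le2\beta d$. We have
\begin{equation}\label{eq:split}
\tfrac12|\langle f,\dot p\rangle|\le\varrho^2\sum_{j\in S}|f_jy_j\dot y_j|+\varrho^2\sum_{j\notin S}|f_jy_j\dot y_j|+\varrho^2r|\dot r|\,\langle|f|,\chi_w\rangle .
\end{equation}

\emph{The main term.} Let $U$ be the union of $S$, $S_w$ and the $\lceil\beta d\rceil$ vertices where $|\xi|$ is largest. Then $|U|\le5\beta d$. Consider
\[
\phi=\varrho\,\big(zy\one_S+rw\one_{U^c}\big),
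\]
where $z$ has unimodular coordinates. It satisfies $|\phi|^2\le p(t)$. Let $g$ be the real vector given by the stationarity of $w$. Since $\re\langle fw\one_{U^c},\ii gw\rangle=0$,
\[
\JJ_f(\phi)=\varrho r\re\langle f\phi\one_S,\ii Hw\rangle+\varrho r\re\langle f\phi\one_{U^c},\ii(Hw-gw)\rangle+\re\langle f\phi,\ii H(\phi-\varrho rw)\rangle .
\]
For a suitable $z$, the first term equals $\varrho^2r\sum_S|f_j|y_j|(Hw)_j|$. By \eqref{eq:scheme}, this is at least the first term of \eqref{eq:split}. By \eqref{eq:flat}, the second term has modulus at most $\|\xi\one_{U^c}\|\,\zeta\rho\le\eta N(\xi)$. The vector $\phi-\varrho rw$ is supported in $U$ and has norm at most $2$, so the third term has modulus at most $2\|\one_UH(f\phi)\|\le2\eta N(\xi)$. Therefore
\[
\varrho^2\sum_{j\in S}|f_jy_j\dot y_j|\le h+3\eta N(\xi)\le(1+\epsilon)h .
\]

\emph{The other terms.} Let $\upsilon=\|(\dot x_1,\dot x_2,\dot r)\|$. We have $\varrho y\le\sqrt{p(t)}$ and $\varrho r\sqrt{\chi_w}\le\sqrt{p(t)}$. So the last two terms of \eqref{eq:split} add up to at most $2\upsilon\|\xi\|_1/\sqrt{\beta d}$. For any fixed $\eta'>0$, the second inequality of Lemma \ref{lem:fast}, used with a small enough tolerance, gives w.h.p.
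\begin{equation}\label{eq:cheap}
\frac{2\|\xi\|_1}{\sqrt{\beta d}}\le\frac{\eta'}{c}\,h .
\end{equation}
Thus Lemma \ref{lem:path} applies with $\ell=1+\epsilon+\eta'\upsilon/c$. The intervals of the scheme cost at most $(1+\epsilon)T+5\eta'/c$ in total.

\emph{Changing the reservoir.} Between two intervals, freeze $(x_1,x_2,r)$ and replace $\chi_w$ by $\chi=\chi_w\cos^2t+\chi_{w'}\sin^2t$, for $0\le t\le\pi/2$. Since $|\dot\chi|/2\le\sqrt{2\chi/(\beta d)}$, the left-hand side of \eqref{eq:cheap} bounds $\frac12|\langle f,\dot p\rangle|$ along this path. Each change therefore costs at most $2\eta'/c$. Choosing $(5+2n)\eta'=\epsilon/2$ and using Lemma \ref{lem:reduction} ends the proof.
\end{proof}

\section{The Weakest Vertices}\label{sec:weak}

We now show that, under Assumption \ref{ass:rank}, the weakest coupling is equivalent to $s$, and that two vertices with almost orthogonal columns nearly attain it. We use the elementary facts
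\begin{equation}\label{eq:Phi}
\Phi(\theta\nu_m^2)\ge\frac{q_m^2}2,\qquad\Phi(\theta\nu_m^2)\le q_m^2\ \text{ if }q_m\le\frac12,\qquad x\Phi'(x)=\Big(\frac{x}{1+x}\Big)^2 .
\end{equation}
Let $G$ be a standard complex Gaussian vector in $\mathbb C^d$.

\begin{lemma}\label{lem:min}
Under Assumption \ref{ass:rank}, for all deterministic vectors $b\in\mathbb R_+^d$ and every $\epsilon>0$, w.h.p.
\[
\min_j\sum_m\frac{\nu_m^2}{1+b_m}|P_{mj}|^2\ge s^2\big(1-\langle b\rangle-\epsilon\big).
\]
In particular, $c\ge(1-\epsilon)s$ w.h.p.
\end{lemma}

\begin{proof}
Put $X=\sum_m\nu_m^2|G_m|^2/(1+b_m)$. Equation \eqref{eq:theta} says that $\prod(1+\theta\nu_m^2)=de^k$. Also
\[
1+\theta\nu_m^2\le(1+q_mb_m)\Big(1+\frac{\theta\nu_m^2}{1+b_m}\Big).
\]
Hence $\mathbb Ee^{-\theta X}\le e^{-k(1-\langle b\rangle)}/d$. Since $k=\theta ds^2$, Markov's inequality gives
\[
\mathbb P\big(X\le ds^2(1-\langle b\rangle-\epsilon/2)\big)\le e^{-\epsilon k/2}/d=o(1/d).
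\]
Each column of $P$ has the law of $G/\|G\|$, and $\|G\|^2\le(1+\epsilon/2)d$ outside an event of exponentially small probability. A union bound proves the first claim. For the second, take $b=0$ and use Lemma \ref{lem:diag}.
\end{proof}

\begin{lemma}\label{lem:tilt}
Under Assumption \ref{ass:rank}, fix $\epsilon>0$. For an orthogonal projection $\Pi$ of rank at most $3$, let
\[
\mathcal B_\Pi=\{g\in\mathbb C^d:\ \|\nu g\|^2\le(1+\epsilon)ds^2,\ \ \|\Pi(\nu g)\|^2\le\epsilon ds^2\}.
\]
Then $d\,\mathbb P(G\in\mathcal B_\Pi)\to\infty$, uniformly in $\Pi$.
\end{lemma}

\begin{proof}
Let $V=\sum q_m^2\le k$. By \eqref{eq:theta} and \eqref{eq:Phi}, $V>1/4$. Put $t=(k/V^2)^{1/3}$, so that
\begin{equation}\label{eq:t}
t=O(k^{1/3}),\qquad tV\le k^{2/3},\qquad k^{1/6}\le t\sqrt V\le2k^{1/3}.
\end{equation}
Let $\theta'=\theta/(1+t)$, and define $q'_m$ and $V'$ with $\theta'$ in place of $\theta$. Then $q_m/(1+t)\le q_m'\le q_m$.

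Put $X=\|\nu G\|^2$, and tilt the law of $G$ by the factor $e^{-\theta'X}$. Under the tilted law, the variables $\nu_mG_m$ are independent centred complex Gaussians of variances $q'_m/\theta'$. Thus $\theta X$ has mean
\[
(1+t)\sum q'_m=\sum q_m(1+tq'_m)\le k+tV=k+o(k)
\]
and standard deviation $(1+t)\sqrt{V'}=o(k)$. The mean of $\theta\|\Pi(\nu G)\|^2$ is at most $3(1+t)=o(k)$. By the inequalities of Chebyshev and Markov, with tilted probability at least $1/2$ we have both $G\in\mathcal B_\Pi$ and $\theta'X\ge\sum q'_m-2\sqrt{V'}$. Undoing the tilt,
\[
\mathbb P(G\in\mathcal B_\Pi)\ge\tfrac12\exp\Big(-\sum_m\Phi(\theta'\nu_m^2)-2\sqrt{V'}\Big).
\]
If $V'\le1/4$, this is at least $\frac12e^{-5/4}$ by \eqref{eq:Phi}. Suppose $V'>1/4$. The last identity in \eqref{eq:Phi} gives $\sum\Phi(\theta'\nu_m^2)\le\ln d-V'\ln(1+t)$, so
\[
d\,\mathbb P(G\in\mathcal B_\Pi)\ge\tfrac12\exp\Big(\sqrt{V'}\big(\sqrt{V'}\ln(1+t)-2\big)\Big).
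\]
Finally $\sqrt{V'}\ln(1+t)\to\infty$. Along subsequences where $t\to\infty$, this follows from $V'>1/4$. Along subsequences where $t$ is bounded, it follows from $\sqrt{V'}\ge\sqrt V/(1+t)$ and \eqref{eq:t}.
\end{proof}

\begin{proposition}[A pair of weak vertices]\label{prop:pair}
Under Assumption \ref{ass:rank}, there are random vertices $j_1\ne j_2$ such that the vectors $y_i=\hat He_{j_i}/s$ satisfy, in probability,
\[
\langle y_i,\hat H^ny_l\rangle=\delta_{il}\langle\nu^n\rangle+o(\rho^n)\qquad(i,l\in\{1,2\},\ n\in\{0,1,2\}).
\]
\end{proposition}

\begin{proof}
Fix a small $\epsilon$ and reveal the first $\lfloor\epsilon d\rfloor$ columns of $P$ one at a time. Given the previous ones, a column has the law of $G'/\|G'\|$, where $G'$ is the projection of $G$ onto their orthogonal complement. Outside an event of exponentially small probability, $\|G'\|^2\ge(1-2\epsilon)d$.

Anderson's inequality \cite{And} states that adding an independent vector to a centred Gaussian vector cannot increase the probability of a closed symmetric convex set. Hence $\mathbb P(G'\in\mathcal B_\Pi)\ge\mathbb P(G\in\mathcal B_\Pi)$. By Lemma \ref{lem:tilt}, each column lies in $\mathcal B_\Pi/\sqrt{(1-2\epsilon)d}$ with a conditional probability that is uniformly much larger than $1/d$.

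W.h.p.\ we therefore find such a column $j_1$ among the first half of these columns, with $\Pi=0$. We then find such a column $j_2$ in the second half, with $\Pi$ the projection onto the span of the vectors $\nu^{n+1}Pe_{j_1}$, $n=0,1,2$. Letting $\epsilon\to0$ slowly with $d$, we obtain $\|y_i\|\le1+o(1)$ and $\langle y_1,\hat H^ny_2\rangle=o(\rho^n)$. By Lemma \ref{lem:min}, $\|y_i\|\to1$.

It remains to treat $i=l$. Let $b\in[0,1]^d$ be deterministic and let $t\in(0,1)$. Apply Lemma \ref{lem:min} to $tb$ and use $1/(1+tb_m)\le1-tb_m+t^2$. This gives
\[
s^{-2}\sum_mb_m\nu_m^2|P_{mj_i}|^2\le\langle b\rangle+t+o(1).
\]
Since $t$ is arbitrary and the same holds for $1-b$, the left-hand side is $\langle b\rangle+o(1)$. Take $b=(1+(\nu/\rho)^n)/2$.
\end{proof}

\section{Time Estimates}\label{sec:time}

\subsection{The lower bound}

We prove the first inequality of Theorem \ref{thm:main}. Rescale the spectrum and the time so that $s=1\le\rho$, and call $1,2$ the vertices of Proposition \ref{prop:pair}. Consider a trajectory $\psi$ of \eqref{eq:system2} from $e_1$ to $e_2$ of duration $T$. Since $\tau_*+1/2400<3$, we may assume $T\le3$. All the terms $o(\cdot)$ below are in probability and uniform over such trajectories.

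\paragraph{An adapted frame.} The Gram--Schmidt procedure applied to $e_1,e_2,y_1,y_2$ gives $e_1,e_2,g_1,g_2$. Let $\Pi$ be the orthogonal projection onto their span. Continue the procedure with $\hat Hg_1,\hat Hg_2$ to get $g_3,g_4$. At a degenerate step, draw a uniform unit vector orthogonal to the previous ones.

For a deterministic pair of vertices, $(g_1,\dots,g_4)$ is a uniformly distributed orthonormal frame of $\{e_1,e_2\}^\perp$, because the law of $\hat H$ is unitarily invariant. The empirical law of the rows $\sqrt d\,(g_{1,j},\dots,g_{4,j})$ then converges to that of a standard complex Gaussian vector $(G_1,\dots,G_4)$. For each bounded Lipschitz test function, a fixed deviation has exponentially small probability \cite[Theorem 5.17]{Me}. By a union bound, the convergence also holds for our random pair. The second moments converge by orthonormality, so it extends to almost everywhere continuous test functions of quadratic growth.

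By Lemmas \ref{lem:diag} and \ref{lem:spread}(a), the coordinates $1$ and $2$ of $y_i$ are $o(1)$. Proposition \ref{prop:pair} then gives, for $i=1,2$,
\begin{equation}\label{eq:lanczos}
\hat He_i=g_i+o(1),\qquad\hat Hg_i=e_i+\langle\nu\rangle g_i+\tilde g_i+o(\rho).
\end{equation}
Here $\tilde g_i=(1-\Pi)\hat Hg_i$ lies in the span of $g_3,g_4$, and
\begin{equation}\label{eq:gram}
\langle\tilde g_i,\tilde g_l\rangle=\delta_{il}(\Delta\rho^2-1)+o(\rho^2).
\end{equation}

\paragraph{Comparison with the three-level problem.} Put
\[
x=(|\psi_1|,|\psi_2|),\qquad r=(1-\|x\|^2)^{1/2},\qquad z=\|(1-\Pi)\psi\| .
\]
Almost everywhere, $|\dot x_i|\le|(\hat H\psi)_i|\le|\langle g_i,\psi\rangle|+o(1)$. Hence
\begin{equation}\label{eq:speed}
\|\dot x\|\le\sqrt{r^2-z^2}+o(1)\le r\,(1-z^2/2)+o(1).
\end{equation}
Apply Lemma \ref{lem:three}(1) in the time variable $\int(1-z^2/2)\,dt$. Since $T\le3$,
\begin{equation}\label{eq:defect}
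T\ge\tau_*+\frac12\int_0^Tz^2-o(1)\ge\tau_*+\frac16\Big(\int_0^Tz\Big)^2-o(1).
\end{equation}
It remains to prove that $\int z\ge\sqrt\Delta/20-o(1)$. Passing to subsequences, we may assume that $\Delta$ is bounded away from $0$ and that one of the two cases below holds for all $d$. In both we use that, for real $f$,
\begin{equation}\label{eq:ehrenfest}
\Big|\frac d{dt}\langle\psi,f\psi\rangle-2\JJ_f(\Pi\psi)\Big|\le2\|[f,\hat H]\|\,z\le4\rho\|f\|_\infty\,z .
\end{equation}

\paragraph{First case: $\Delta\rho^2<2$.} Then $\rho$ is bounded. Take $f_1=1/2$, $f_2=-1/2$ and $f_j=\sign(|g_{1,j}|-|g_{2,j}|)$ for $j>2$. We have $\mathbb E[|G_1|^2\sign(|G_1|-|G_2|)]=1/2$. By symmetry, the matrix $(\langle g_i,fg_l\rangle)_{i,l\le4}$ tends to $\diag(\frac12,-\frac12,0,0)$.

Write $\Pi\psi=\psi^1+\psi^2$, with $\psi^i$ in the span of $e_i,g_i$. The vector $\hat H\Pi\psi$ lies in the span of $e_1,e_2,g_1,\dots,g_4$, and $\langle\psi^1,\hat H\psi^2\rangle=o(1)$ by \eqref{eq:lanczos}. Therefore
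\[
2\JJ_f(\Pi\psi)=\re\langle\psi^1-\psi^2,\ii\hat H(\psi^1+\psi^2)\rangle+o(1)=o(1).
\]
But $\langle\psi,f\psi\rangle$ goes from $1/2$ to $-1/2$. By \eqref{eq:ehrenfest}, $\int z\ge1/(4\rho)-o(1)\ge\sqrt\Delta/20-o(1)$.

\paragraph{Second case: $\Delta\rho^2\ge2$.} Put $b=(\Delta\rho^2-1)^{1/2}$, so that $\rho\sqrt{\Delta/2}\le b\le\rho$. By \eqref{eq:gram}, $\tilde g_i=bg_{i+2}+o(\rho)$. Take $f_1=f_2=0$ and
\[
f_j=\sign\re(\ii\,\overline{g_{1,j}}\,g_{3,j})+\sign\re(\ii\,\overline{g_{2,j}}\,g_{4,j})\qquad(j>2).
\]
We have $\mathbb E|\re(\ii\overline{G_1}G_3)|=1/2$. By symmetry, $\langle fg_i,g_l\rangle\to0$ and $\langle fg_i,\ii g_{l+2}\rangle\to\delta_{il}/2$ for $i,l\le2$. So \eqref{eq:lanczos} gives
\[
2\JJ_f(\Pi\psi)=b\,(r^2-z^2)+o(\rho).
\]
Now $\langle\psi,f\psi\rangle$ vanishes at both ends. By \eqref{eq:ehrenfest}, $b\int r^2\le9\rho\int z+o(\rho)$. By \eqref{eq:speed}, $\int r\ge\sqrt2-o(1)$, hence $\int r^2\ge2/3-o(1)$. Thus $\int z\ge\frac2{27}\sqrt{\Delta/2}-o(1)\ge\sqrt\Delta/20-o(1)$.

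In both cases \eqref{eq:defect} yields $T\ge\tau_*+\Delta/2400-o(1)$. \qed

\subsection{The upper bounds}

Lemmas \ref{lem:reduction} and \ref{lem:min} and Corollary \ref{cor:holder} give $s\tss\le K$ w.h.p. The lower bound shows that $\Delta\to0$ is necessary for $\tss\sim\tau_*/s$. To finish the proof of Theorem \ref{thm:main}, assume $\Delta\to0$.

\paragraph{Step 1: $\sigma=o(\rho)$.} Suppose that $\sigma\ge\eta\rho$ along a subsequence, with $\eta>0$. Then $\frac1d\sum|\nu_m|\ge\eta^2\rho$, while $\frac1d\sum\nu_m=o(\rho)$ by \eqref{eq:centre}. With $\eta'=\eta^2/6$, at least $\eta'd$ indices therefore satisfy $\nu_m\ge\eta'\rho$, and at least $\eta'd$ satisfy $\nu_m\le-\eta'\rho$. Each of them has $q_m\ge\eta'^2\max_lq_l\ge\eta'^2k/d$. One of the two groups is at distance at least $\eta'\rho$ from $\langle\nu\rangle$. Hence $\Delta\ge\eta'^5$, a contradiction.

\paragraph{Step 2: the reservoirs.} Fix $\epsilon\in(0,1)$, and let $\zeta$ be given by Proposition \ref{prop:reservoir}. Put
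\[
b_m=\frac{(\nu_m-\langle\nu\rangle)^2}{\zeta^2\rho^2},\qquad W=P^\dagger\diag\big((1+b_m)^{-1/2}\big)P .
\]
Then $\langle b\rangle=\Delta/\zeta^2\to0$, so Lemma \ref{lem:min} gives $\min_j\|W\hat He_j\|\ge(1-o(1))s$. The norms of $W$ and $W^{-1}$ are bounded, so Lemma \ref{lem:diag} allows us to remove the diagonal. Thus w.h.p.\ $\|WHe_j\|\ge(1-\epsilon)s$ for all $j$.

Let $t\in\mathbb R_+^d$ be any unit vector. Apply Theorem \ref{thm:ball} to the normalized vectors $WHe_j$, and put $w=Wz$. Since $(Hw)_j=\langle WHe_j,z\rangle$,
\begin{equation}\label{eq:plank}
|Hw|\ge(1-\epsilon)s\,t .
\end{equation}
Moreover $\|w\|\le1$ and $\|(\hat H-\langle\nu\rangle)w\|\le\zeta\rho$. As $\hat H-H$ is real and diagonal, $w$ is $\zeta$-stationary.

\paragraph{Step 3: the scheme.} Put $s'=s(1-\epsilon)/(1+\epsilon)$, and follow the astroid \eqref{eq:astroid} with $\dot\varphi=s'/\sqrt3$. This takes the time $\tau_*/s'$. Divide $[0,\pi/2]$ into $n=\lceil2/\epsilon\rceil$ equal intervals. Let $(a,b)$ be any pair as in Definition \ref{def:scheme}. On an interval $[\varphi_0,\varphi_1]$,
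\[
|\dot x_1|a+|\dot x_2|b\le s'r\,(a\cos\varphi_0+b\sin\varphi_1).
\]
The vector in brackets has norm at most $1+\epsilon$. Taking for $t$ its normalization, \eqref{eq:plank} gives \eqref{eq:scheme}. By Proposition \ref{prop:reservoir}, w.h.p.
\[
\tss\le\frac{(1+\epsilon)^2}{1-\epsilon}\,\frac{\tau_*}{s}+\frac\epsilon c .
\]
Since $c\ge(1-\epsilon)s$ w.h.p.\ and $\epsilon$ is arbitrary, Theorem \ref{thm:main} is proved. \qed

\subsection{Time estimates under the Lyapunov condition}

\begin{proof}[Proof of Theorem \ref{thm:lyap}]
(1) If $\theta\rho^2\ge1$, then $q_m\ge\nu_m^2/(2\rho^2)$, so $k\ge d\sigma^2/(2\rho^2)\sim1/(2Q_d)$. If $\theta\rho^2<1$, then all $q_m\le1/2$, and \eqref{eq:Phi} gives $k\ge\ln d$. Hence $k\to\infty$. Since $s\le\sigma\sim\sqrt{v_d}$, the lower bound follows from Theorem \ref{thm:main}. The logarithmic spectrum attains it, by part (2) and Section \ref{sec:power}.

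(2) By the Cauchy--Schwarz inequality and \eqref{eq:Phi},
\[
d(\sigma^2-s^2)=\sum q_m\nu_m^2\le\Big(2\ln d\sum\nu_m^4\Big)^{1/2}=o(d\sigma^2).
\]
Thus $s\sim\sqrt{v_d}$. With \eqref{eq:centre}, this also shows that the weights $q_m/k=(1-q_m)\nu_m^2/(ds^2)$ differ from $\mu_m^2$ by $o(1)$ in $\ell^1$. Moreover $\nu_m/\rho=\mu_m/\sqrt{Q_d}+o(1)$ uniformly in $m$. Therefore
\begin{equation}\label{eq:DeltaL}
\Delta_d=\frac{I_d-(\sum_m\mu_m^3)^2}{Q_d}+o(1).
\end{equation}
Let $\Gamma_d$ be a median of $\sqrt{v_d}\,\tss$. By Theorem \ref{thm:main} and \eqref{eq:DeltaL}, it is bounded, $\liminf\Gamma_d\ge\tau_*$, and the stated equivalence holds.

It remains to prove concentration. Write $\tau(P)=\sup\TT$, as in Lemma \ref{lem:reduction}. Let $\Omega\subset U(d)$ be the set where Corollary \ref{cor:holder} holds and $c\ge s/2$; its measure tends to $1$. Fix $M$, and take $P,P'\in\Omega$ with $\|P-P'\|\le M/\sqrt d$. The corresponding matrices satisfy
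\[
\|\hat H-\hat H'\|\le2M\rho/\sqrt d=O(s\sqrt{Q_d})=o(s).
\]
A protocol of duration $O(1/s)$ designed for $\hat H'$ thus changes by $o(1)$ in norm when run with $\hat H$. By Corollary \ref{cor:holder}, the error can be corrected in time $o(1/s)$. By symmetry, $|\tau(P)-\tau(P')|=o(1/s)$, uniformly over such pairs.

By concentration on $U(d)$ \cite[Theorem 5.17]{Me}, two sets of Haar measure at least $\epsilon$ are within distance $M_\epsilon/\sqrt d$ of each other. Apply this to $\Omega\cap\{\sqrt{v_d}\,\tau\le\Gamma_d\}$ and $\Omega\cap\{\sqrt{v_d}\,\tau\ge\Gamma_d+\epsilon\}$. It shows that the second set has measure less than $\epsilon$ for large $d$. The lower tail is treated in the same way.
\end{proof}

\subsection{Time estimates for geometric and power spectra}\label{sec:power}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
The $\lceil\sqrt d\rceil$ eigenvalues of largest modulus are discarded in Definition \ref{def:scale}, so $|\gamma|\le a^{-\sqrt d}|\lambda_d|$. Hence $\rho\sim|\lambda_d|$ and $\sum\nu_m^2=O(\rho^2)$. Since $\Phi(x)\le x$, \eqref{eq:theta} gives $\theta\rho^2\to\infty$. For fixed $m$ we have $|\nu_{d-m}|\ge b^{-m}\rho/2$, so $q_{d-m}\to1$. Thus $k\to\infty$, and
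\begin{equation}\label{eq:DeltaG}
\Delta\le\frac{\sum\nu_m^2}{k\rho^2}\to0 .
\end{equation}
Theorem \ref{thm:main} gives $\tss\sim\tau_*/s$.

Let $\lambda_m=b^m$. From $\Phi(\theta\rho^2)\le\ln d$ we get $\theta\rho^2\le ed$. The functions $\Phi$ and $x/(1+x)$ are $1$-Lipschitz, so replacing $\nu$ by $\lambda$ changes the sum in \eqref{eq:theta} and the sum defining $k$ by $o(1)$. Put $x=\ln(\theta b^{2d})$ and $\ell=2\ln b$. We have $\Phi(e^y)=y-1+O(e^{-y})$ for $y\ge0$, and $\Phi(e^y)=O(e^{y})$ for $y\le0$. Hence
\[
\ln d=\sum_{0\le m\le x/\ell}(x-m\ell-1)+O(1)=\frac{(x+\ell/2-1)^2}{2\ell}+O(1).
\]
It follows that $x=2\sqrt{\ln b\,\ln d}+1-\ln b+o(1)$ and $k=x/\ell+O(1)\sim\sqrt{\ln d/\ln b}$. Substituting in $1/s=\sqrt{d/k}\;e^{x/2}b^{-d}$ gives the formula.
\end{proof}

We now verify the statements of Section \ref{sec:example}.

\paragraph{Positive powers.} Riemann sums give $v_d\sim a^2d^{2a}/((a+1)^2(2a+1))$ and $I_d=O(1/d)$. Let $F(t)=t^a-1/(a+1)$. By \eqref{eq:DeltaL}, $\Delta_d$ tends to the variance of $F/\|F\|_\infty$ under the probability density proportional to $F^2$ on $[0,1]$. This variance is positive, and Theorems \ref{thm:main} and \ref{thm:lyap} give the claim.

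\paragraph{Logarithmic spectrum.} Here $v_d\to1$, $I_d=O(1/d)$ and $Q_d\sim(\ln d)^2/d$. So $I_d=o(Q_d)$, and Theorem \ref{thm:lyap} gives $\Gamma_d\to\tau_*$.

\paragraph{Slow decay.} Both $dv_d$ and $1/Q_d$ have the order of $\sum m^{2a}\ge\ln d$. Also $I_d/Q_d=O(\sum m^{4a}/\sum m^{2a})\to0$. Hence $I_d\ln d\to0$ and $\Gamma_d\to\tau_*$.

\paragraph{Fast decay.} We have $d\gamma^2\le2\sum_{m>\sqrt d}m^{-2b}=O(d^{1/2-b})$, hence $\sum|\nu_m^2-\lambda_m^2|=O(d^{1/4-b/2})$. So $\nu$ may be replaced by $\lambda$ as long as $\theta$ is at most a power of $\ln d$. Let
\[
J=\int_0^\infty\frac{dt}{1+t^{2b}}=\frac{\pi}{2b\sin(\pi/2b)} .
\]
Integration by parts gives $\int_0^\infty\Phi(t^{-2b})\,dt=(2b-1)J$. For $\theta\to\infty$ in the above range, Riemann sums give $\sum\Phi(\theta\nu_m^2)\sim(2b-1)J\theta^{1/(2b)}$ and $\sum q_m\sim J\theta^{1/(2b)}$. The solution of \eqref{eq:theta} thus lies in that range, and it satisfies $k\sim\ln d/(2b-1)$ and $\theta\sim(k/J)^{2b}$. The bound \eqref{eq:DeltaG} applies, and $1/s=\sqrt{d\theta/k}$ gives \eqref{eq:decay}.

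\subsection{Time estimates under strong spectral dominance}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
The eigenvalue $\lambda_d$ is discarded in Definition \ref{def:scale}, so $d\gamma^2\le2\sum_{m<d}\lambda_m^2$. Hence
\[
\rho=|\nu_d|\sim|\lambda_d|,\qquad\sum_{m<d}\nu_m^2=o(\rho^2/d),\qquad\sigma=o(\rho).
\]
Let $\vv=P^\dagger e_d$ and $c_j=\rho|\vv_j|$, and label the vertices so that $c_1\le c_2\le\cdots$. The vector $|\vv|^2$ has the law of $d$ independent exponential variables divided by their sum, up to this relabelling. Therefore
\[
\frac d\rho\,(c_1,c_2)\xrightarrow{\ \mathcal L\ }\big(\sqrt{E_1},\sqrt{E_1+E_2}\big).
\]
The function $\Theta$ is continuous and homogeneous of degree $-1$. It is thus enough to prove that $\tss\sim\Theta(c_1,c_2)$.

\emph{Upper bound.} Since $(H\vv)_j=(\nu_d-\hat H_{jj})\vv_j$, the vector $\vv$ is $0$-stationary. By Lemma \ref{lem:diag}, w.h.p.\ $|(H\vv)_j|\ge(1-\epsilon)c_j$ for all $j$. In particular $c\ge(1-\epsilon)c_1$.

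Let $(a,b)$ be as in Definition \ref{def:scheme}. One of the two vectors vanishes at vertex $1$. If $b$ does, follow the minimizer of Lemma \ref{lem:three}(2), slowed down by the factor $1-\epsilon$. As $c_1a_j+c_2b_j\le c_j$ for all $j$, condition \eqref{eq:scheme} holds with $w=\vv$. If $a$ does, exchange $x_1$ and $x_2$ and reverse time. Every pair thus has a $(2,0)$-scheme of duration $\Theta(c_1,c_2)/(1-\epsilon)$. By Proposition \ref{prop:reservoir}, w.h.p.
\[
\tss\le\frac{(1+\epsilon)\Theta(c_1,c_2)+\epsilon/c_1}{1-\epsilon}\le\frac{1+2\epsilon}{1-\epsilon}\,\Theta(c_1,c_2).
\]
The last step uses $\Theta\ge1/c_1$, which holds because $|\dot x_1|\le c_1$.

\emph{Lower bound.} We condition on the last row of $P$, as in \cite{CM}. This fixes the labelling, and the first $d-1$ coordinates of each column then have a unitarily invariant law. For $i=1,2$, the conditional mean of $\sum_{m<d}\nu_m^2|P_{mi}|^2$ is therefore at most $\sum_{m<d}\nu_m^2/(d-1)=o(\rho^2/d^2)$. Hence $\|He_i\|\le c_i+o(\rho/d)$ in probability. By Lemma \ref{lem:spread}(a), $|H_{12}|=o(\rho/d)$ in probability.

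Along any trajectory from $e_1$ to $e_2$, the curve $x=(|\psi_1|,|\psi_2|)$ thus satisfies
\[
|\dot x_i|\le|(H\psi)_i|\le\|He_i\|\,r+|H_{12}|\le c_ir+o(\rho/d).
\]
In the time unit $d/\rho$, the pair $(c_1,c_2)$ is tight in $(0,\infty)^2$. Lemma \ref{lem:three}(2) gives $\tss\ge(1-o(1))\Theta(c_1,c_2)$ in probability.
\end{proof}

\section{Concluding Discussion}\label{sec:end}

\paragraph{Summary of the asymptotics.} The table compares the ratio between the upper and lower bounds of \cite{CM} with the equivalents proved here.

\begin{center}
{\small
\begin{tabular}{lcc}
\toprule
Spectrum & ratio of the bounds in \cite{CM} & equivalent of $\tss$\\
\midrule
$I_d\ln d\to0$ and $\Delta_d\to0$ & $d^{3/2}$ & $\tau_*/\sqrt{v_d}$\\
$I_d\ln d\to0$ and $\liminf\Delta_d>0$ & $d^{3/2}$ & $\Gamma_d/\sqrt{v_d}$, with $\liminf\Gamma_d>\tau_*$\\
Uniformly geometric & $d^{3/2}$ & $\tau_*/s_d$\\
Strong dominance & $d$ & $\Theta(c_1,c_2)$, random\\
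\bottomrule
\end{tabular}}
\end{center}

\paragraph{The slowest transfer.} In the cases where we obtain an explicit equivalent, an asymptotically slowest transfer joins two weakly coupled eigenvectors of $B$. When the effective rank diverges, they couple to almost orthogonal directions and must share the reservoir. This gives the Euclidean constraint of Lemma \ref{lem:three}(1). Under strong dominance they couple to the same direction, which gives the separate constraints of Lemma \ref{lem:three}(2).

\paragraph{Open questions.} For positive powers we do not know the value of $\Gamma_d$, or whether it converges. For spectra of bounded effective rank that do not satisfy Assumption \ref{ass:dom}, Corollary \ref{cor:holder} still gives $\tss=O(1/c)$ w.h.p., but we have no limit law. Finally, our controls rely on Kronecker's theorem and on fast switching, and we give no bound on their amplitude.

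\end{document}
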